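# Planar Boolean automatic CSPs have no dichotomy unless ETH fails

Claude

*Autonomous unpublished manuscript*

## Abstract

In an automatic constraint satisfaction problem (AutCSP), a fixed finite automaton supplies one relation of each arity, and a constraint is written down by its scope alone. Gong, Wang, Khoussainov, and Bulatov proved that Schaefer's dichotomy survives this succinct representation. We show that their theorem does not extend to planar instances, although planar Boolean CSPs with explicitly listed relations do have a dichotomy.

First, we construct a Boolean automaton whose planar problem is in P in the explicit representation and NP-complete in the automatic one. Second, for every $d\ge 2$ we construct a Boolean automaton whose planar AutCSP is solvable in time $2^{O(\log^d n)}$ but, under the Exponential Time Hypothesis (ETH), not in time $2^{o(\log^d n)}$. Thus, under ETH, planar Boolean AutCSPs occupy infinitely many NP-intermediate degrees. Both results also hold when planarity is replaced by the requirement that every variable occur at most twice. The proofs embed an arbitrary regular language into a regular family of even $\Delta$-matroids.

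## 1 Introduction

An instance of the Constraint Satisfaction Problem (CSP) consists of variables and constraints. Each constraint requires a tuple of variables, its scope, to take a value in a given relation. In $\mathrm{CSP}(\Gamma)$ the relations come from a fixed language $\Gamma$. Schaefer [18] showed that over the Boolean domain every such problem is in P or NP-complete. Bulatov [4] and Zhuk [21] proved the same for all finite domains.

When $\Gamma$ is infinite, one has to say how its relations are written in the input. We compare two conventions.

– **Explicit representation.** Each constraint comes with the list of its tuples.

– **Automatic representation.** A finite automaton $\mathcal A$ over a domain $D$ is fixed. A constraint with a scope of length $k$ uses the relation $R_k=\mathcal L(\mathcal A)\cap D^k$, and only the scope is written. These relations form the language $\Gamma_{\mathcal A}$, and the problem is denoted by $\mathrm{AutCSP}(\mathcal A)$.

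The second convention is due to Gong, Wang, Khoussainov, and Bulatov [10], and it can save an exponential amount of space. Their main theorem says that over the Boolean domain this saving does not move the boundary of tractability: Schaefer's criterion classifies both $\mathrm{CSP}(\Gamma_{\mathcal A})$ and $\mathrm{AutCSP}(\mathcal A)$. They also transferred the algorithms for width 1 and near-unanimity languages. Kalampakas [14] then did the same for languages with few subpowers.

Two well-studied refinements of Schaefer's theorem have tractable cases beyond his list. The first concerns **read-twice** instances, where each variable occurs at most twice [6, 9]. Kazda, Kolmogorov, and Rolínek [15] solved these in polynomial time whenever all relations are explicitly listed even $\Delta$-matroids. The second concerns **planar** instances. Here the work of Dvořák and Kupec [7], completed in [15], gives a full dichotomy. Its only additional tractable case again comes from even $\Delta$-matroids.

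We ask whether these results also survive the automatic representation. We show that the additional tractable case does not, unless P = NP. We then show that, under ETH, no other criterion can restore a dichotomy. Section 3 states the results and compares them with earlier work, using the definitions of Section 2.

## 2 Preliminaries

We use the following **conventions**.

**1.** The domain is $\{0,1\}$. A binary word is identified with the set of its coordinates that hold 1. Both $\oplus$ and $\triangle$ denote coordinatewise addition modulo 2. Logarithms are to base 2.

**2.** Automata are deterministic and are not part of the input. The size of an automatic instance is its number of variables plus the total length of its scopes.

**3.** We use ETH [12] only through its consequence that 3-SAT with $\nu$ variables cannot be solved in time $2^{o(\nu)}$.

### 2.1 Planar and read-twice AutCSPs

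The incidence multigraph of an instance joins a variable to a constraint once for each occurrence of the variable in the scope.

**Definition 2.1.** An instance is **planar** if it comes with a plane drawing of its incidence multigraph in which the edges leave each constraint counterclockwise in the order of its scope. The planar restrictions of $\mathrm{AutCSP}(\mathcal A)$ and of the explicit problem $\mathrm{CSP}(\Gamma_{\mathcal A})$ are $\mathrm{AutCSP}_{\rm pl}(\mathcal A)$ and $\mathrm{CSP}_{\rm pl}(\Gamma_{\mathcal A})$.

**Definition 2.2.** An instance is **read-twice** if every variable has at most two occurrences, counting repetitions inside a scope. The corresponding problems are $\mathrm{AutCSP}_2(\mathcal A)$ and $\mathrm{CSP}_2(\Gamma_{\mathcal A})$. In these two problems we also allow the unary constraints $\{0\}$ and $\{1\}$, as is customary. Our lower bounds do not use this allowance.

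### 2.2 Paired patterns

The algorithms of [10] rest on the fact that one can test in linear time whether a partial word, or pattern, extends to a word of a fixed regular language. We need a variant in which the undefined positions are tied together in pairs.

**Definition 2.3.** Let $\Sigma$ be a finite set of **labels**, and let $K$ be a regular language over $\Sigma\times\{0,1\}$. A **paired pattern** is a nonempty word $(\lambda_1,z_1)\cdots(\lambda_\ell,z_\ell)$ in which each $\lambda_i$ is a label, each $z_i$ is 0, 1, or a variable, and every variable occurs exactly twice. An **instantiation** replaces the variables by bits. The problem $\mathrm{Pair}(K)$ asks whether a given paired pattern has an instantiation in $K$.

### 2.3 Even $\Delta$-matroids and networks

An **even $\Delta$-matroid** [1] is a nonempty family of subsets of a finite set, called **feasible**, with the following exchange property. For feasible $X,Y$ and $p\in X\triangle Y$, there is $q\in (X\triangle Y)\setminus\{p\}$ such that $X\triangle\{p,q\}$ is feasible. By Wenzel's theorem [20], $q$ can be chosen so that $Y\triangle\{p,q\}$ is feasible as well. We call this **strong exchange**.

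The **twist** by a set $W$ replaces each feasible $X$ with $X\triangle W$, and is again an even $\Delta$-matroid. When $\emptyset$ is feasible, we call $p$ and $q$ **adjacent**, or neighbours, if $\{p,q\}$ is a feasible pair. We then write $p\sim q$. A sequence of disjoint pairs $(p_1,q_1),\dots,(p_m,q_m)$ is **triangular** if each $p_i$ is adjacent to $q_i$ and has no neighbour in a later pair.

**Lemma 2.4.** *In an even $\Delta$-matroid in which $\emptyset$ is feasible, the following hold.*

1. *Every feasible set can be partitioned into adjacent pairs.*
2. *Let $p\sim q$, and let $Z$ contain neither $p$ nor any neighbour of $p$. Then $Z$ is feasible if and only if $Z\cup\{p,q\}$ is.*
3. *The union of a triangular sequence is feasible.*

A **network** consists of **nodes** and **wires**. Each node is an even $\Delta$-matroid on its own set of **ports**, and the wires are disjoint pairs of ports. Ports on no wire are **terminals**. A network without terminals is **closed**.

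A set of ports is feasible if its part in every node is feasible. These sets form an even $\Delta$-matroid. A **solution** is a feasible set that splits no wire, that is, contains both ends of each wire or neither. The **trace** of a solution is the set of terminals in it.

**Lemma 2.5** ([2]). *If a network has a solution, then the traces of its solutions form an even $\Delta$-matroid.*

Both lemmas are standard, and short proofs are in Appendix A. Call a node **listed** if it is given by the list of its feasible sets.

**Theorem 2.6** (Kazda, Kolmogorov, and Rolínek [15]). *Given a closed network of listed nodes, one can find a solution, or report that none exists, in time polynomial in the size of the input.*

In [15] the two ends of a wire lie in different nodes. This can be arranged by subdividing wires with equality nodes $\{00,11\}$.

## 3 Our contributions and discussions

**1.** The central result is Theorem 7.2. For every regular language $K$ as in Definition 2.3, it gives Boolean automata $\mathcal A_K$ and $\mathcal B_K$ with the following properties.

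- The explicit problems $\mathrm{CSP}_2(\Gamma_{\mathcal A_K})$ and $\mathrm{CSP}_{\rm pl}(\Gamma_{\mathcal B_K})$ are in P.
- The automatic problems $\mathrm{AutCSP}_2(\mathcal A_K)$ and $\mathrm{AutCSP}_{\rm pl}(\mathcal B_K)$ are polynomial-time Turing equivalent to $\mathrm{Pair}(K)$.

There is no bound on the number of constraints.

**2.** For one choice of $K$, both automatic problems are NP-complete (Theorem 7.3).

Succinctness is already known to matter for instances with a single constraint [10, Theorem 2.11] and under restrictions on the hypergraph of scopes [5]. Theorem 7.3 shows that it also destroys a tractable class of *languages*. The closest precedents are the lower bounds of Lovász [16] and of Jensen and Korte [13] for matroid parity. There the matroid is accessed through an oracle, or is built from the hard instance. Here there is just one relation of each arity, and one finite automaton recognizes all of them.

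**3.** For every $d\ge2$ there is a choice of $K$ for which both automatic problems are solvable in time $2^{O(\log^d n)}$ and, under ETH, not in time $2^{o(\log^d n)}$ (Theorem 7.4). The upper bound is unconditional.

These problems have limited nondeterminism in the spirit of [17]. The difficulty is to make a finite automaton enforce the limit on all inputs. Quasi-polynomial lower bounds under ETH are also known for CSPs with a global modular constraint [3] and for circuits over certain finite algebras [11]. Matching algorithms are not given in [3], and in [11] they depend on a further conjecture about circuit size.

**4.** In the presence of constants, two is the only bound on the number of occurrences for which such examples exist. With one occurrence, the constraints are independent. With three or more, a Boolean CSP with constants is as hard as its unrestricted version [6], so the classification of [10], with constants added, applies.

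**5.** Three ingredients are adapted from earlier work.

- The $\Delta$-matroids of Section 4 generalize the matroids known as spikes. The freedom to relax circuit-hyperplanes of a spike is a classical source of oracle lower bounds [19].
- The contraction in Section 5 is that of [15], which extends Edmonds' blossom algorithm [8]. We need it as a reduction between succinct problems, so we prove it in full.
- The passage between planar and read-twice instances is the duality of [7].

## 4 Regular languages inside even $\Delta$-matroids

Fix a regular language $K$ over $\Sigma\times\{0,1\}$. By adding unused labels, we may assume that $\Sigma=\{0,1\}^\sigma$ with $\sigma\ge1$.

### 4.1 The automaton $\mathcal A_K$

A **code** of a word $(\lambda_1,b_1)\cdots(\lambda_\ell,b_\ell)$, where $\ell\ge1$, is obtained from $\lambda_1b_1\cdots\lambda_\ell b_\ell\,\beta$ by writing every bit four times. The final bit $\beta$ is arbitrary, so each word has two codes. The lengths $4((\sigma+1)\ell+1)$ of codes are called **admissible**.

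Cut any binary word $x$ of admissible length into **blocks** $x_1,x_2,\ldots\in\{0,1\}^4$. The blocks whose index is divisible by $\sigma+1$ are **data blocks**. In a code, they hold the bits $b_i$. A block is even or odd according to its number of ones, and $x$ is **block-even** if all its blocks are even. Two odd blocks are **twins** if both are data blocks and their values are equal.

**Definition 4.1.** A word $x$ of admissible length is **loose** if

- (a) $x$ is block-even and $\bigoplus_i x_i\ne0000$, or
- (b) $x$ has exactly two odd blocks, and they are not twins.

The language $\mathcal L_K$ consists of all loose words, all codes of nonempty words of $K$, and the six short words
$$0,\quad 11,\quad 0000,\ 0101,\ 1010,\ 1111 .$$

To recognize loose words, an automaton stores the current block, the position modulo $4(\sigma+1)$, the sum of the blocks, and the values and kinds of up to three odd blocks. Hence $\mathcal L_K$ is regular. Let $\mathcal A_K$ recognize it.

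Every word of $\mathcal L_K$ has an even number of ones. Admissible lengths are at least 12, so the short words make up the relations $R_1$, $R_2$, and $R_4$.

**Lemma 4.2.** *Every nonempty relation of $\Gamma_{\mathcal A_K}$ is an even $\Delta$-matroid.*

*Proof.* This is clear for $R_1,R_2,R_4$. Let $n$ be admissible. We use only that $R_n$ contains all loose words of length $n$ and that its other members are block-even.

Let $x,y\in R_n$, and obtain $z$ from $x$ by flipping a coordinate where $x$ and $y$ differ. We must reach $R_n$ by flipping one coordinate where $z$ and $y$ differ. The word $z$ has one or three odd blocks.

*Three odd blocks.* Two of them are the odd blocks of $x$, which are not twins. So at most one pair among the three is a pair of twins.

- If there is no such pair, choose one of the three blocks that is even in $y$.
- If there is such a pair, choose a block of the pair where $y$ differs from $z$. It exists because $y$ has no twins.

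Flip a coordinate of the chosen block towards $y$. The two remaining odd blocks are not twins, so the result is loose.

*One odd block, with index $i$.* Suppose first that $z$ and $y$ differ in two coordinates of some block $j$, and consider the two possible flips. If $j=i$, both results are block-even and their sums differ, so one of them is loose. If $j\ne i$, both results have odd blocks $i$ and $j$. In at least one result these blocks have different values, and that result is loose.

Otherwise $z$ and $y$ differ in exactly one coordinate of each block where their parities differ, and nowhere else. If $y$ is block-even or $y_i$ is odd, a single flip turns $z$ into $y$. In the remaining case $y$ has odd blocks $j,k\neq i$. Flipping in block $j$ leaves the odd blocks $z_i,y_j$, and flipping in block $k$ leaves $z_i,y_k$. If both pairs were twins, then $y_j$ and $y_k$ would be twins. So one of the two results is loose. ∎

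**Lemma 4.3.** *There is a polynomial-time many-one reduction from $\mathrm{Pair}(K)$ to instances over $\Gamma_{\mathcal A_K}$ in which every variable occurs exactly twice.*

*Proof.* Given a paired pattern, create one constraint whose arity is the length of the codes of its instantiations. The two data blocks that correspond to a pattern variable receive the same four variables in the same order.

Every other block receives fresh variables. Using $R_1=\{0\}$ or $R_2=\{11\}$, fix it to the value $0000$ or $1111$ that the pattern prescribes. Choose the value of the last block so that the fixed blocks sum to $0000$.

Under any assignment that satisfies the short constraints, the blocks sum to $0000$ and the odd blocks come in pairs of twins. So the long constraint never receives a loose word. The codes it can receive are exactly the codes of instantiations of the pattern with the chosen last block. ∎

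### 4.2 Networks with one automatic node

An **automatic node** is a relation $R_n\in\Gamma_{\mathcal A_K}$ with $n$ admissible, given only by its sequence of ports. Let $\mathrm{Net}(K)$ be the problem of deciding whether a closed network of automatic and listed nodes has a solution. Let $\mathrm{Net}_1(K)$ be its restriction to networks with at most one automatic node.

The next lemma is a converse to Lemma 4.3. Its proof shows that surroundings which exclude all loose words can do no more than impose a paired pattern.

**Lemma 4.4.** *$\mathrm{Net}_1(K)$ is solvable in polynomial time with at most one query to $\mathrm{Pair}(K)$.*

*Proof.* By Theorem 2.6 we may assume that there is an automatic node $R_n$. Subdivide its wires by equality nodes and remove it. The remaining network has $n$ terminals. Let $N\subseteq\{0,1\}^n$ be its set of traces. We must decide whether $N\cap R_n\ne\emptyset$.

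Singletons and the relation "this block is even" are even $\Delta$-matroids. Hence Theorem 2.6 lets us search $N$ for a word that has prescribed values on some blocks and is even on the others. We begin with three steps.

1. Try all positions and values of two odd blocks that are not twins. If $N$ contains a loose word of type (b), accept.
2. Find a block-even $x\in N$. If there is none, reject. If $x$ is loose, accept.
3. Compute adjacency in the twist of $N$ by $x$, which is an even $\Delta$-matroid by Lemma 2.5. If two coordinates of one block are adjacent, accept, since flipping them in $x$ gives a loose word of type (a).

Suppose that the algorithm has not stopped. Define the **colour** of a coordinate $p$ in block $i$ to be $x_i$ with $p$ flipped. The four coordinates of a block have different colours. By Steps 1 and 3, adjacent coordinates lie in different data blocks and have the same colour. Call a block **active** if at least two of its coordinates have neighbours.

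*Active blocks come in pairs.* Let $p\ne p'$ lie in block $i$, and let $p\sim q$ and $p'\sim q'$. The colour of $p,q$ differs from that of $p',q'$. So $(p,q),(p',q')$ is triangular, and $x\triangle\{p,q,p',q'\}\in N$. If $q$ and $q'$ were in different blocks, this word would have exactly two odd blocks, whose values are the two different colours. That contradicts Step 1.

Thus all neighbours of the coordinates of an active block $i$ lie in a single block $i^*\neq i$. This block is active, and $i^{**}=i$. Since colours within a block differ, every coordinate of an active block has at most one neighbour. Call the adjacent pairs between $i$ and $i^*$ the **links** of $\{i,i^*\}$.

*The block-even words of $N$.* We claim that these are exactly the words obtained from $x$ by flipping an even number of links for each pair $\{i,i^*\}$.

Any sequence of distinct links is triangular, so all these words lie in $N$. Conversely, let $y\in N$ be block-even. By Lemma 2.4(1), $x\triangle y$ is a disjoint union of adjacent pairs. It meets each block in an even number of coordinates, so it meets only active blocks. It is therefore a union of links, with an even number for each pair. This proves the claim.

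The two ends of a link have the same colour. So flipping any link of $\{i,i^*\}$ adds the same vector $x_i\oplus x_{i^*}$ to the sum of these two blocks. Consequently,
$$y_i\oplus y_{i^*}=x_i\oplus x_{i^*}\quad\text{for all block-even } y\in N. \tag{1}$$
In particular, the blocks of every such $y$ sum to $0000$. Hence $N$ contains no loose word, and it remains to describe the codes in $N$.

*The codes in $N$.* Call $0000$ and $1111$ uniform. If an inactive block of $x$ is not uniform, reject. For each active pair, list the values that its two blocks can take by flipping an even number of links, and keep those in which both blocks are uniform. By (1), at most two values remain.

- If none remains, reject.
- If one remains, the two blocks are constants.
- If two remain, block $i$ takes both uniform values, so all four of its coordinates lie on links. Then $x_i$ and $x_{i^*}$ give rise to the same four colours. Distinct vertices of the 4-cube have at most two common neighbours, so $x_i=x_{i^*}$. By (1), the two values are $(0000,0000)$ and $(1111,1111)$.

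In the last case the pair behaves as a variable with two occurrences. Only data blocks are active, so all labels are constant. We have computed a paired pattern whose instantiations are exactly the words that have a code in $N$. One query to $\mathrm{Pair}(K)$ finishes the algorithm. ∎

**Remark.** With blocks of length two, all of them data blocks, the loose words are a twist of the bases of a binary spike. The last step of the proof fails for such blocks, since $00$ and $11$ have the same neighbours. A network could then tie a bit to the negation of another bit. Blocks of length four exclude this, and Lemma 6.3 depends on it.

## 5 Networks with many automatic nodes

**Theorem 5.1.** *$\mathrm{Net}(K)$ is polynomial-time Turing reducible to $\mathrm{Net}_1(K)$.*

The reason is that contracting a blossom never combines two automatic nodes into one. To make this precise, define a **compound node** to be the family of traces of a solvable network with at most one automatic node, all other nodes being listed. It is represented by that network.

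We can test whether a set is feasible in a compound node by attaching unary nodes to its terminals and making one query to $\mathrm{Net}_1(K)$. Compound nodes support the following operations, each of which attaches listed nodes of polynomial size. The last two are used only when $\emptyset$ is feasible.

- To **twist** by $W$, attach $\{01,10\}$ to each port in $W$.
- To **delete** a port, attach $\{0\}$ to it.
- To **merge** a set $S$ of ports into a new port $p$, attach a **star** with centre $p$ and one leaf wired to each port of $S$. The feasible sets of a star are $\emptyset$ and the pairs consisting of the centre and one leaf.

### 5.1 Finding one augmentation

In the **augmentation problem** we are given a network of compound nodes in which $\emptyset$ is feasible and there are exactly two terminals, $s$ and $t$. We ask whether some solution contains both terminals.

**Lemma 5.2.** *The augmentation problem is polynomial-time Turing reducible to $\mathrm{Net}_1(K)$.*

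*Proof.* We describe a round that either answers the question or produces an equivalent instance, and then bound the number of rounds.

*Search.* Compute the adjacency relation. By breadth-first search, find a shortest sequence of ports
$$s=a_0,\ b_0,\ a_1,\ b_1,\ \dots,\ a_m,\ b_m=t$$
in which $a_l\sim b_l$ for all $l$ and each $\{b_l,a_{l+1}\}$ is a wire. Repetitions are allowed. By Lemma 2.4(1), a solution containing $s$ and $t$ splits into adjacent pairs, and following these pairs and the wires from $s$ gives such a sequence. So we reject if there is none.

Since the sequence is shortest,
$$a_l\not\sim b_h\quad\text{for } l<h. \tag{2}$$
In particular, the $a_l$ are distinct, and so are the $b_l$.

Suppose that no two of the $a_l$ are adjacent. An equality $b_l=a_h$ would give $a_l\sim a_h$, so all ports of the sequence are distinct. The pairs $(a_l,b_l)$ then form a triangular sequence. Their union is a solution, and we accept.

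Otherwise take the least $j$ such that $a_i\sim a_j$ for some $i<j$, and then the least such $i$. We claim that the ports $a_0,b_0,\dots,b_{j-1},a_j$ are distinct. If $b_l=a_h$ with $l<j$ and $h\le j$, then $a_l\sim a_h$, which forces $h=j$. Passing to the other end of the wire gives $b_{j-1}=a_{l+1}$, and the same argument forces $l+1=j$. But $b_{j-1}\neq a_j$, since these are the two ends of a wire.

*Contraction.* Put
$$W=\{a_0,b_0,\dots,a_i,b_i\},\qquad B=\{b_i,a_{i+1},b_{i+1},\dots,b_{j-1},a_j\}.$$
The set $B$ is the union of $j-i$ wires. For $l<i$, the port $a_l$ has no neighbour among $a_{l+1},b_{l+1},\dots,b_{j-1},a_j$. This follows from (2) and the choice of $j$ and $i$. Lemma 2.4(2) therefore gives, for all $Y\subseteq B$,
$$W\triangle Y\text{ is feasible}\iff\{a_i,b_i\}\triangle Y\text{ is feasible}. \tag{3}$$
In particular, $W$ is feasible.

Let $\mathcal N^-$ be the network obtained by twisting by $W$, deleting $s$, and removing the wires inside $B$. Its terminals are $B\cup\{t\}$. Write $\approx$ for its adjacency relation. The only $\sim$-neighbours of $a_i$ in $B$ are $b_i$ and $a_j$. Hence (3) and Lemma 2.4(2) give two facts.

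- (F1) The only $\approx$-neighbour of $b_i$ in $B$ is $a_j$.
- (F2) The relations $\approx$ and $\sim$ agree on $B\setminus\{b_i,a_j\}$.

Call $Y\subseteq B$ **good** if it splits $\{b_i,a_{i+1}\}$ and no other removed wire. The only wire split by $W$ is $\{b_i,a_{i+1}\}$. So the original instance is positive exactly when $\mathcal N^-$ has a trace $\{t\}\cup Y$ with $Y$ good.

Now form a new instance from $\mathcal N^-$. In every node that meets $B$, merge its ports in $B$ into one port. Wire the merged ports to the leaves of a new star, whose centre becomes the new terminal $s$. The empty set is feasible in this instance. The instance is positive exactly when $\mathcal N^-$ has a trace $\{t,z\}$ with $z\in B$.

*Equivalence.* If $\{t\}\cup Y$ is a trace of $\mathcal N^-$, then so is some $\{t,z\}$ with $z\in Y$. This follows from Lemma 2.5, by exchange from the empty trace.

Conversely, let $Z$ be a solution of $\mathcal N^-$ that contains $t$. We maintain a set $P\subseteq Z\setminus B$ and a port $c\in Z\setminus(P\cup B)$ with two properties.

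- The set $P\cup\{c\}$ contains $t$ and splits no wire of $\mathcal N^-$.
- For every $Y\subseteq B$, the set $P\cup Y$ is feasible in $\mathcal N^-$ if and only if $Y$ is.

Initially $P=\emptyset$ and $c=t$. Consider adjacency in the twist of $\mathcal N^-$ by $P$. By the second property it agrees with $\approx$ on $B$, so we keep the same symbol.

Suppose that $c$ has no neighbour in $B$. Exchange from $P$ towards $Z$ gives a neighbour $e\in Z\setminus P$ of $c$. As $e\notin B\cup\{t\}$, it lies on a wire $\{e,c'\}$, and $c'\in Z\setminus(P\cup B\cup\{c,e\})$. Replace $P$ by $P\cup\{c,e\}$ and $c$ by $c'$. The first property clearly persists, and the second persists by Lemma 2.4(2).

The set $P$ grows, so eventually $c$ has a neighbour in $B$. Use the first of the following cases that applies.

1. If $c\approx b_i$, take $(c,b_i)$.
2. If $c\approx a_h$ for some $i<h<j$, choose the least such $h$ and take
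$$(a_{i+1},b_{i+1}),\dots,(a_{h-1},b_{h-1}),(a_h,c).$$
3. If $c\approx b_h$ for some $i<h<j$, choose the greatest such $h$ and take
$$(b_i,a_j),(c,b_h),(a_{h+1},b_{h+1}),\dots,(a_{j-1},b_{j-1}).$$
4. Otherwise $a_j$ is the only neighbour of $c$ in $B$. Take
$$(c,a_j),(a_{i+1},b_{i+1}),\dots,(a_{j-1},b_{j-1}).$$

In each case the sequence is triangular, by (F1), (F2), (2), and the choice of $j$. Its union is $\{c\}\cup Y$ with $Y$ good. Thus $P\cup\{c\}\cup Y$ is a solution of $\mathcal N^-$ with trace $\{t\}\cup Y$. The two instances are therefore equivalent.

*Running time.* The set $B$ is also the union of the $j-i$ pairs $\{b_i,a_j\}$ and $\{a_l,b_l\}$ for $i<l<j$. Each of these pairs lies within one node. So a round removes $j-i$ wires and adds at most $j-i$. It adds one node, and no node loses its last port.

If there are initially $w$ wires, there are never more than $2w+2$ ports, and hence at most $2w+2$ rounds. Each round lengthens the representations of the nodes by an amount polynomial in $w$. ∎

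### 5.2 Solving a closed network

*Proof of Theorem 5.1.* Regard every node as a compound node. Remove all wires and choose a feasible set $Z$, using any loose word at each automatic node. We put the wires back one at a time, keeping $Z$ a solution.

If $Z$ does not split the next wire $\{p,q\}$, there is nothing to do. Otherwise, any solution that does not split it differs from $Z$ in exactly one port $s\in\{p,q\}$. By Lemma 2.5, if such a solution exists, then there is one whose trace differs from that of $Z$ exactly in $s$ and one terminal $t\notin\{p,q\}$.

For each choice of $s$ and $t$, twist by $Z$, delete the other terminals, and apply Lemma 5.2. If all answers are negative, reject.

If one answer is positive, we recover a solution as follows. Go through the wires of that instance, and delete both ends of a wire whenever the answer remains positive. At the end, a solution containing $s$ and $t$ must use every remaining wire, so it consists of all remaining ports. Its symmetric difference with $Z$ is the new $Z$. ∎

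## 6 Paired patterns of intermediate complexity

We now construct regular languages $K_d$ for which a paired pattern of length $n$ has at most $\log^d n$ independent bits that matter, unless it is trivially positive.

### 6.1 Tables

Fix $d\ge1$. A **row** is an ordered rooted tree with all leaves at depth $d$. Its leaves are called **cells**. Each cell has a mark from $\{+,-,\circ\}$ and holds an **upper** bit and a **lower** bit.

A **table of height $d$** is a sequence of rows $\rho_0,\dots,\rho_{m+1}$ with $m\ge1$. The rows $\rho_1,\dots,\rho_m$ are **inner**, and they are divided into consecutive nonempty **sections**. Every section has a depth $h<d$. In each row of the section, one vertex of depth $h$ is **selected**, and each child of that vertex has a **target** in $\{1,-1\}$.

We write a table as a word, cell by cell, with one letter for each bit. The label of a letter records:

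- whether the bit is upper or lower, and the mark of the cell;
- whether the row is inner, and whether it begins a section;
- for each vertex on the path from the root to the cell, whether the cell is its first leaf, whether the vertex is selected, and its target if it has one.

There are finitely many labels. They determine everything except the bits, and the label sequences of tables form a regular language.

The **upper sign** of a vertex is $(-1)^r$, where $r$ is the number of cells in its subtree with upper bit 1. The **lower sign** is defined likewise. All sums of signs are taken in $GF(3)$. Consider the following two conditions.

- **(T1)** For some $0\le i\le m$ and $1\le h\le d$, the sum of the lower signs at depth $h$ in $\rho_i$ differs from the sum of the upper signs at depth $h$ in $\rho_{i+1}$.
- **(T2)** In every cell of an inner row, the two bits are equal.

Under (T2), each inner cell has a single value, and each vertex of an inner row has a single sign. The remaining conditions refer to these.

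- **(T3)** Two selected vertices of the same section have different signs.
- **(T4)** For some $h<d$, the sum of the signs at depth $h$ in $\rho_1$ differs from the sum, over the sections of depth $h$, of the sign of the section's first selected vertex.
- **(T5)** In some section, every row has a child of its selected vertex whose sign differs from its target.
- **(T6)** Every inner row has a cell marked $+$ with value 1 or a cell marked $-$ with value 0.

Each condition can be checked from left to right with a bounded number of flags and counters modulo 2 and 3. So the following languages are regular.

**Definition 6.1.** The language $K_{\rm NP}$ consists of the tables of height 1 that satisfy (T2) and (T6). For $d\ge2$, the language $K_d$ consists of the tables of height $d$ that satisfy
$$\text{(T1)}\ \vee\ \Big(\text{(T2)}\wedge\big(\text{(T3)}\vee\text{(T4)}\vee\text{(T5)}\vee\text{(T6)}\big)\Big).$$

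### 6.2 The lower bound

**Lemma 6.2.** *$\mathrm{Pair}(K_{\rm NP})$ is NP-hard. For each $d\geq 2$, there is a many-one reduction from 3-SAT with $\nu$ variables to $\mathrm{Pair}(K_d)$ that runs in time $2^{O(\nu^{1/d})}$.*

*Proof.* We may assume that the formula is nonempty and has no repeated or tautological clauses, so it has $O(\nu^3)$ clauses.

In both reductions all rows are copies of one tree, whose cells stand for the variables of the formula. The lower bit of a cell and the upper bit of the same cell in the next row share a pattern variable. The upper bits of $\rho_0$ and the lower bits of $\rho_{m+1}$ are 0. Instantiations satisfying (T2) then correspond to truth assignments, and every inner row carries the same assignment.

A row **represents** a clause if its marks $+$ and $-$ indicate the positive and negative literals of the clause.

For $K_{\rm NP}$, use one section with arbitrary targets and one row representing each clause. Then (T6) says that the assignment satisfies the formula.

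For $K_d$, let $k=\lceil\nu^{1/d}\rceil$ and use the complete $k$-ary tree of height $d$, adding dummy variables as needed. For each non-leaf vertex $v$, create a section in which $v$ is selected. This section has one row for each pair consisting of a clause, which the row represents, and a target vector in $\{1,-1\}^k$. The pattern has length $2^{O(k)}$.

No instantiation satisfies (T1). Under (T2), conditions (T3) and (T4) fail by construction, and (T5) fails because every target vector occurs in every section. So the pattern is positive exactly when (T2) and (T6) can hold together, that is, when the formula is satisfiable. ∎

### 6.3 The upper bound

Consider an arbitrary paired pattern of length $n$ whose labels describe a table. For a set $U$ of Boolean variables, put $\chi_U=\prod_{z\in U}(-1)^z$. These functions are linearly independent over $GF(3)$.

**Lemma 6.3.** *One can decide in polynomial time whether some instantiation satisfies (T1). If none does, then the following hold for every $0\le i\le m$.*

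1. *The same variables occur among the lower bits of $\rho_i$ and among the upper bits of $\rho_{i+1}$, each exactly once on either side.*
2. *For every depth $h$, two of these variables lie under a common vertex of depth $h$ in $\rho_i$ if and only if they do so in $\rho_{i+1}$.*

*Proof.* Every sign has the form $\pm\chi_U$, so we can test the identities in (T1) by comparing coefficients. Suppose that all these identities hold.

At depth $d$, the coefficient of $\chi_{\{z\}}$ on either side is the number of occurrences of $z$ there. The two numbers agree modulo 3 and their sum is at most 2. So both are 0 or both are 1, which proves (1).

At depth $h$, it follows that the nonempty sets $U$ on either side partition these variables. Each occurs with coefficient $\pm1$. The two partitions must therefore coincide, which proves (2). ∎

**Theorem 6.4.** *For each $d\ge2$, the problem $\mathrm{Pair}(K_d)$ is solvable in time $2^{O(\log^d n)}$.*

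*Proof.* Reject if the labels do not describe a table. Accept if (T1) can be satisfied.

Otherwise, join a cell of $\rho_i$ to a cell of $\rho_{i+1}$ when the lower bit of the first and the upper bit of the second are the same variable. By Lemma 6.3(1), the components are paths with at most one cell in each row. We call them **threads**. A thread is **full** if it meets every row. By the same lemma, a variable among the upper bits of $\rho_0$ or the lower bits of $\rho_{m+1}$ occurs only in such places. It affects none of the conditions, and we ignore it.

Condition (T2) says that, on each thread, all bits of inner cells are equal. A thread that contains an inner cell and is not full ends in an inner cell whose outward bit is a constant. The value of such a thread is forced. If two constants conflict on a thread, reject.

Otherwise the instantiations satisfying (T2) are obtained by choosing one bit freely for each full thread. If there are at most $\log^d n$ full threads, try all choices. If there are more, accept.

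To justify the last step, suppose that no choice satisfies (T3), (T4), or (T5). We show that there are at most $\log^d n$ full threads.

For a vertex $v$ of an inner row, let $U(v)$ be the set of full threads that pass through its subtree. As a function of the chosen bits, the sign of $v$ is $\pm\chi_{U(v)}$. By Lemma 6.3(2), the nonempty sets $U(v)$ at a given depth form the same partition of the full threads in every inner row.

Since (T3) never holds, all selected vertices of a section have the same set $U$.

Let $v$ be a vertex of $\rho_1$ of depth $h<d$ with $U(v)\neq\emptyset$. The function $\chi_{U(v)}$ has coefficient $\pm1$ in the first sum of (T4). Since (T4) never holds, some section of depth $h$ selects vertices whose set is $U(v)$.

Let $U_1,\dots,U_r$ be the nonempty sets belonging to the children of $v$. In every row of that section, the selected vertex has children with these same sets. The sets are disjoint, so $(\chi_{U_1},\dots,\chi_{U_r})$ takes all $2^r$ values. A row meets all its targets for at most one of these values. Since (T5) never holds, the section has at least $2^r$ rows. Hence $r\le\log n$.

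Thus the vertices of $\rho_1$ with nonempty $U(v)$, if there are any, form a tree of height $d$ in which each vertex has at most $\log n$ children. Its leaves correspond to the full threads, and the bound follows. ∎

## 7 No dichotomy for planar Boolean AutCSPs

For a nonempty binary word $u=u_1\cdots u_k$, let
$$\partial u=(u_1\oplus u_2)(u_2\oplus u_3)\cdots(u_k\oplus u_1).$$
The language $\{u:\partial u\in\mathcal L_K\}$ is regular, because an automaton can remember the first bit and the latest bit. Let $\mathcal B_K$ recognize it.

The next lemma is the duality of [7], adapted to our representation. Its proof is in Appendix B.

**Lemma 7.1.** *There are polynomial-time many-one reductions*

1. *from $\mathrm{AutCSP}_{\rm pl}(\mathcal B_K)$ to $\mathrm{Net}(K)$;*
2. *from $\mathrm{CSP}_{\rm pl}(\Gamma_{\mathcal B_K})$ to solvability of closed networks of listed nodes;*
3. *from instances over $\Gamma_{\mathcal A_K}$ in which every variable occurs exactly twice to $\mathrm{AutCSP}_{\rm pl}(\mathcal B_K)$.*

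**Theorem 7.2.** *Let $K$ be a regular language over $\Sigma\times\{0,1\}$.*

1. *The explicit problems $\mathrm{CSP}_2(\Gamma_{\mathcal A_K})$ and $\mathrm{CSP}_{\rm pl}(\Gamma_{\mathcal B_K})$ are in P.*
2. *$\mathrm{Pair}(K)$ has polynomial-time many-one reductions to $\mathrm{AutCSP}_2(\mathcal A_K)$ and to $\mathrm{AutCSP}_{\rm pl}(\mathcal B_K)$.*
3. *Both automatic problems have polynomial-time Turing reductions to $\mathrm{Pair}(K)$.*

*Proof.* Part (2) follows from Lemmas 4.3 and 7.1(3).

Consider a read-twice instance, and reject it if it uses an empty relation. Following Feder [9], take two copies of the instance, and identify the two copies of each variable that occurred only once. This preserves satisfiability. Every variable that occurs now does so exactly twice, so by Lemma 4.2 the result is a closed network. Planar instances become closed networks by Lemma 7.1.

In the explicit case all nodes are listed, and Theorem 2.6 gives (1). In the automatic case, Theorem 5.1 and Lemma 4.4 give (3). ∎

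**Theorem 7.3.** *There are Boolean automata $\mathcal A$ and $\mathcal B$ such that $\mathrm{CSP}_2(\Gamma_{\mathcal A})$ and $\mathrm{CSP}_{\rm pl}(\Gamma_{\mathcal B})$ are in P, while $\mathrm{AutCSP}_2(\mathcal A)$ and $\mathrm{AutCSP}_{\rm pl}(\mathcal B)$ are NP-complete. Hardness holds even when all constraints but one have arity at most four.*

*Proof.* Apply Theorem 7.2 and Lemma 6.2 with $K=K_{\rm NP}$. The reductions of Lemmas 4.3 and 7.1(3) produce one long constraint, and all others have arity 1, 2, or 4. Every AutCSP is in NP. ∎

**Theorem 7.4.** *For every $d\ge2$ there are Boolean automata $\mathcal A_d$ and $\mathcal B_d$ with the following properties.*

1. *$\mathrm{CSP}_2(\Gamma_{\mathcal A_d})$ and $\mathrm{CSP}_{\rm pl}(\Gamma_{\mathcal B_d})$ are in P.*
2. *$\mathrm{AutCSP}_2(\mathcal A_d)$ and $\mathrm{AutCSP}_{\rm pl}(\mathcal B_d)$ are solvable in time $2^{O(\log^d n)}$.*
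3. *Under ETH, neither automatic problem is solvable in time $2^{o(\log^d n)}$.*

*Proof.* Take $K=K_d$ in Theorem 7.2. Polynomial-time Turing reductions preserve the bound $2^{O(\log^d n)}$, so Theorem 6.4 gives (2).

By Lemma 6.2 and Theorem 7.2(2), a 3-CNF formula with $\nu$ variables reduces to an instance of size $2^{O(\nu^{1/d})}$, within the same time bound. An algorithm violating (3) would therefore solve 3-SAT in time $2^{o(\nu)}$. ∎

**Corollary 7.5.** *Assume ETH. The problems $\mathrm{AutCSP}_{\rm pl}(\mathcal B_d)$, for $d\ge2$, are in NP but are neither in P nor NP-hard. No two of them are polynomial-time Turing equivalent. The same holds for the problems $\mathrm{AutCSP}_2(\mathcal A_d)$.*

*Proof.* Theorem 7.4(3) excludes membership in P. NP-hardness would give a quasi-polynomial algorithm for 3-SAT. If $d<d'$, a reduction from the problem with index $d'$ to the problem with index $d$ would solve the former in time $2^{O(\log^d n)}$, contrary to Theorem 7.4(3). ∎

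## 8 Conclusion

Three questions are left open. The first is whether an NP-intermediate planar Boolean AutCSP exists under the sole assumption P ≠ NP. The second is which regular families of even $\Delta$-matroids remain tractable in the automatic representation. By Theorem 7.2, an answer must include a description of the regular languages $K$ with $\mathrm{Pair}(K)$ in P. The third is whether this tractability can be decided from the automaton, as it can for unrestricted Boolean AutCSPs [10].

## References

[1] A. Bouchet. Greedy algorithm and symmetric matroids. *Mathematical Programming* 38, 1987.

[2] A. Bouchet and W. H. Cunningham. Delta-matroids, jump systems, and bisubmodular polyhedra. *SIAM Journal on Discrete Mathematics* 8, 1995.

[3] J. Brakensiek, S. Gopi, and V. Guruswami. CSPs with global modular constraints: algorithms and hardness via polynomial representations. *STOC*, 2019.

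[4] A. A. Bulatov. A dichotomy theorem for nonuniform CSPs. *FOCS*, 2017.

[5] H. Chen and M. Grohe. Constraint satisfaction with succinctly specified relations. *Journal of Computer and System Sciences* 76, 2010.

[6] V. Dalmau and D. K. Ford. Generalized satisfiability with limited occurrences per variable: a study through delta-matroid parity. *MFCS*, 2003.

[7] Z. Dvořák and M. Kupec. On planar Boolean CSP. *ICALP*, 2015.

[8] J. Edmonds. Paths, trees, and flowers. *Canadian Journal of Mathematics* 17, 1965.

[9] T. Feder. Fanout limitations on constraint systems. *Theoretical Computer Science* 255, 2001.

[10] X. Gong, X. Wang, B. Khoussainov, and A. Bulatov. Automatic constraint satisfaction problem. arXiv:2604.19266, 2026.

[11] P. M. Idziak, P. Kawałek, and J. Krzaczkowski. Intermediate problems in modular circuits satisfiability. *LICS*, 2020.

[12] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *Journal of Computer and System Sciences* 62, 2001.

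[13] P. M. Jensen and B. Korte. Complexity of matroid property algorithms. *SIAM Journal on Computing* 11, 1982.

[14] A. Kalampakas. Automatic constraints with few subpowers and graphoid recognition. arXiv:2609.07891, 2026.

[15] A. Kazda, V. Kolmogorov, and M. Rolínek. Even delta-matroids and the complexity of planar Boolean CSPs. *ACM Transactions on Algorithms* 15(2). arXiv:1602.03124.

[16] L. Lovász. The matroid matching problem. In *Algebraic Methods in Graph Theory*, North-Holland, 1981.

[17] C. H. Papadimitriou and M. Yannakakis. On limited nondeterminism and the complexity of the V-C dimension. *Journal of Computer and System Sciences* 53, 1996.

[18] T. J. Schaefer. The complexity of satisfiability problems. *STOC*, 1978.

[19] P. D. Seymour. Recognizing graphic matroids. *Combinatorica* 1, 1981.

[20] W. Wenzel. $\Delta$-matroids with the strong exchange conditions. *Applied Mathematics Letters* 6, 1993.

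[21] D. Zhuk. A proof of the CSP dichotomy conjecture. *Journal of the ACM* 67, 2020.

## A Proofs of Lemmas 2.4 and 2.5

*Proof of Lemma 2.4.* For (1), strong exchange between a nonempty feasible set and $\emptyset$ removes an adjacent pair and leaves a feasible set. Repeat this step.

For (2), suppose first that $Z\cup\{p,q\}$ is feasible, and apply strong exchange to this set and $\emptyset$ at $p$. The second element is a neighbour of $p$, so it is $q$. Hence $Z$ is feasible.

Conversely, suppose that $Z$ is feasible, and apply strong exchange to $Z$ and $\{p,q\}$ at $q$. A second element $r\in Z$ would make $\{p,r\}$ feasible. So the second element is $p$, and $Z\cup\{p,q\}$ is feasible.

Part (3) follows from (2) by adding the pairs in reverse order. ∎

*Proof of Lemma 2.5.* Let $Z,Z'$ be solutions that differ at a terminal $p$. Apply exchange to $Z$ towards $Z'$ at $p$. If the second flipped port lies on a wire, then the current set still differs from $Z'$ at the other end of that wire, and we apply exchange there. Each step brings the current set closer to $Z'$. So the process ends by flipping a second terminal at which $Z$ and $Z'$ differ. The resulting set splits no wire. ∎

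## B Proof of Lemma 7.1

We use two standard facts about a labelling of the edges of a connected plane multigraph by bits.

- The labels sum to 0 around every face if and only if one can assign bits to the vertices so that each label is the sum of the bits at its ends.
- The labels sum to 0 around every vertex if and only if one can assign bits to the faces so that each label is the sum of the bits on its two sides.

Connected components are treated separately, and variables that occur in no constraint are discarded.

*Parts (1) and (2).* An instance with an empty relation is unsatisfiable, so assume there is none. Let $H$ be the plane incidence multigraph. For each scope $(s_1,\dots,s_k)$ and each $i$, draw a curve from $s_i$ to $s_{i+1}$ alongside the two corresponding edges of $H$, with indices taken modulo $k$.

These curves form a connected plane multigraph $G$ on the variables. It has one face around each constraint and one face inside each face of $H$. Every edge of $G$ separates a face of the first kind from a face of the second kind.

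An assignment labels each edge of $G$ by the sum of the values at its ends. It satisfies a constraint exactly when the labels around that constraint form a word of $\mathcal L_K$. All such words have even weight. By the first fact, the instance is therefore equivalent to the following closed network:

- each edge of $G$ is a wire;
- each face of the first kind is a node $R_k\in\Gamma_{\mathcal A_K}$;
- each face of the second kind is a node that requires an even number of ones.

Replace each long parity node by a chain of ternary ones. This proves (1). If the original relations are listed, applying $\partial$ to their tuples lists the nodes $R_k$, which proves (2).

*Part (3).* Draw the constraints as points on a line and the variables as arcs above it, leaving each point counterclockwise in the order of its scope. This can be done with polynomially many crossings, each between two arcs.

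Replace every crossing by a constraint $R_4=\{0000,0101,1010,1111\}$. It equates opposite edges, so satisfiability is preserved. We now have a plane multigraph whose vertices are constraints and whose edges are variables.

Take its faces as new variables. If a constraint has edges $e_1,\dots,e_k$, give it the scope $(f_1,\dots,f_k)$, where $f_i$ is the face between $e_{i-1}$ and $e_i$. Placing each new variable inside its face shows that the new instance is planar.

Applying $\partial$ to the values of $(f_1,\dots,f_k)$ gives, for each $e_i$, the sum of the bits on its two sides. All words of $\mathcal L_K$ have even weight. By the second fact, the new instance of $\mathrm{AutCSP}_{\rm pl}(\mathcal B_K)$ is satisfiable if and only if the original instance is. ∎
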